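# Distance Encoding Identifies All Nodes of a Random Graph up to Average Degree $n^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance encoding of a node with respect to a node set $S$ is the multiset of its distances to the nodes of $S$. The multiset dimension of a graph is the least size of a set $S$ that gives all nodes different encodings, and is infinite if no such set exists. For the random graph $\mathcal G(n,p)$ with average degree $d=\Theta(n^x)$, Eide and Prałat showed that it is finite for $x\le 1/8$ and infinite for $x>1/2$, and left the range in between open. We show that the critical exponent is $1/3$. For every $x\le1/3$ the multiset dimension is at most $n^{y^*(x)+o(1)}$ with high probability, where $y^*(x)<1$ is explicit and improves the known exponent wherever one was known. For $(3n\log n)^{1/3}\le d\le c\sqrt n$ it is infinite with high probability. The upper bound combines layer-by-layer anti-concentration of breadth-first search with a Fourier argument that detects sets $S$ of exponentially small probability.

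## 1 Introduction

A node of a graph can be described by its distances to a set $S$ of reference nodes. If the description is not allowed to depend on the names of those nodes, the distances form a multiset. Li, Wang, Wang and Leskovec [1] use this feature, which they call *distance encoding* (DE), to strengthen graph neural networks. Their analysis of random regular graphs rests on one idea. Each layer of a breadth-first search carries a count that is unlikely to take any prescribed value, and these small probabilities multiply across layers.

We apply this idea to a question that involves no neural network: when can $S$ be chosen so that DE alone identifies every node? Such sets are called *multiset resolving* [2], or ID-colorings [4]. Many graphs have none, and deciding which graphs do is a basic problem of the subject [3]. Eide and Prałat [5] studied it for $\mathcal G(n,p)$ with average degree $\Theta(n^x)$. They state that it is unknown whether a multiset resolving set exists for $x\in(1/8,1/2]$.

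We prove that one exists for all $x\le 1/3$, and that none exists for $1/3<x<1/2$, or for $x=1/2$ with a small enough constant. We also lower the best known upper bound on its size for every $x\le1/8$.

The main difficulty is that a union bound over pairs of nodes needs about $n^2$ available encodings. For $x$ just above $1/4$ we have only slightly more than $n$ to work with. We show that a random $S$ still avoids all collisions with positive probability.

## 2 Preliminaries

### 2.1 Distance Encoding and Multiset Dimension

Let $G$ be a connected graph on $V=[n]$. Write $N_i(v)$ for the set of nodes within distance $i$ of $v$, and $b_i(v)=|N_i(v)|$.

**Definition 2.1.** For $S\subseteq V$, the *distance encoding* $\zeta(v|S)$ is the multiset of the distances $\operatorname{dist}(v,s)$, $s\in S$. The set $S$ is *multiset resolving* if $\zeta(\cdot|S)$ is injective on $V$. The *multiset dimension* $\beta_{\rm ms}(G)$ is the least size of such a set, or $\infty$ if there is none.

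This is the encoding of [1, Eq. (1)] with shortest-path distance and injective pooling. It carries the same information as the counts
$$X_i(v)=|S\cap N_i(v)|,\qquad i\ge0 .$$

### 2.2 Random Graphs and Known Bounds

Throughout, $G\sim\mathcal G(n,p)$ and $d=(n-1)p$. An event holds *w.h.p.* if its probability tends to $1$ as $n\to\infty$. When $d=\Theta(n^x)$ with $x$ fixed, put $K=\lfloor1/x\rfloor$, so that $d^K=O(n)$. With $z_+=\max(z,0)$, define
$$f_x(y)=\sum_{i=1}^K(ix+y-1)_+,\qquad 0\le y\le1 .$$

**Theorem 2.2** (Eide and Prałat [5, Theorem 1.4]). *Let $d=\Theta(n^x)$ with $x\in(0,1)$. The following hold w.h.p.*

- *If $x\le1/8$, then $\beta_{\rm ms}(G)=O(n^{y_4})$, where $f_x(y_4)=4$.*
- *If $x\le1/2$, then $\beta_{\rm ms}(G)=\Omega(n^{y_1})$, where $f_x(y_1)=1$.*
- *If $x>1/2$, then $\beta_{\rm ms}(G)=\infty$.*

## 3 Distance Encoding and Its Power to Identify Nodes

### 3.1 The Power of DE

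For $x\le1/3$, define
$$h_x(y)=\tfrac12f_x(y)+\tfrac12\big((K-1)x+y-1\big)_+ . \tag{1}$$
We have $h_x(0)=0$. Since $x>1/(K+1)$ and $K\ge3$,
$$h_x(1)=\frac{x(K^2+3K-2)}4>\frac{K^2+3K-2}{4(K+1)}\ge1 .$$
Hence the equation $h_x(y)+y=2$ has a unique solution $y^*(x)$, which lies in $(0,1)$.

**Theorem 3.1.** *Fix $x\in(0,1/3]$ and $y>y^*(x)$. If $d=\Theta(n^x)$, then w.h.p. $\beta_{\rm ms}(G)\le n^y$.*

Whenever $y_4$ is defined we have $h_x(y_4)+y_4>2$, so $y^*<y_4$. For $1/4<x\le1/3$ the exponent is $y^*=4(1-x)/3$. The table gives some other values.

| $x$ | $1/8$ | $1/5$ | $1/4$ | $1/3$ |
|---|---|---|---|---|
| Lower exponent [5] | $7/16$ | $8/15$ | $7/12$ | $2/3$ |
| Upper exponent [5] | $15/16$ | none | none | none |
| Upper exponent, Theorem 3.1 | $2/3$ | $27/35$ | $23/28$ | $8/9$ |

**Remark 3.1.** Informally, $n^{h_x(y)}$ is the number of encodings available to a random set of size $n^y$. The first term of (1) comes from the randomness of $S$ in each layer. The second comes from the layer sizes of $G$ itself, which we analyze by the layer-by-layer method of [1]. Without it, our argument would stop at $x=1/4$. A random $S$ should have about $n^{2-h_x(y)}$ collisions, and the theorem says that all can be avoided once this number is polynomially smaller than $|S|$.

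### 3.2 The Limitation of DE

Once the diameter drops to three, no choice of $S$ produces enough encodings, at least until $d$ is of order $\sqrt n$.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. If $(3n\log n)^{1/3}\le d\le\sqrt n$, then w.h.p., for every $S\subseteq V$, the map $\zeta(\cdot|S)$ takes at most $Cn(d^2/n)^{1/12}$ values. In particular, there is $c>0$ such that w.h.p. $\beta_{\rm ms}(G)=\infty$ whenever $(3n\log n)^{1/3}\le d\le c\sqrt n$.*

Together with the last part of Theorem 2.2, this gives the critical exponent.

**Corollary 3.3.** *Let $x\in(0,1)$. The multiset dimension is w.h.p. finite for every sequence $d=\Theta(n^x)$ if and only if $x\le1/3$. If $x>1/3$ and $x\neq1/2$, it is w.h.p. infinite for every such sequence.*

**Remark 3.2.** The *outer* multiset dimension (see [3]) requires only the nodes outside $S$ to have different encodings, so it is always finite. By Theorems 3.1 and 3.2, it is w.h.p. $n^{1-\Omega(1)}$ for $x\le1/3$ and $(1-o(1))n$ for $1/3<x<1/2$.

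## 4 Related Work

The multiset dimension was introduced by Saenpholphat and independently by Simanjuntak, Siagian and Vetrík [2]; the survey [3] gives its history. The ordinary metric dimension of $\mathcal G(n,p)$ was studied in [6, 7]. The work closest to ours is [5]. It samples $S$ at random, multiplies the anti-concentration bounds that $S$ provides in each layer, and takes a union bound over pairs. Telling nodes apart by the layer statistics of the graph itself goes back to Bollobás [8] and is the main tool of [1].

Fourier proofs that a very unlikely structure exists are due to Kuperberg, Lovett and Peled [9], and were applied to random matrices in [10, 11]. The matrices there have independent columns, whereas a distance matrix does not. Appendix C deals with this dependence.

Our proof also borrows several known devices: truncated inclusion–exclusion under limited independence [12], Fourier analysis of the indicator of injective maps [13], decoupling by Cauchy–Schwarz [14], Horvitz–Thompson reweighting [15], and Maurey's sampling argument [16].

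## 5 Conclusion and Discussion

We have determined for which exponents $x$ distance encoding is guaranteed to identify all nodes of a random graph with average degree $\Theta(n^x)$. Three finer questions remain open.

First, we do not prove a lower bound matching $y^*$, although we expect $y^*$ to be the true exponent. The exponent certainly jumps at $1/4$: we have $y^*(1/4)=23/28$, while $y_1(x)\to5/6$ as $x$ decreases to $1/4$.

Second, two windows of polylogarithmic width are not covered. They are $n^{1/3}\ll d<(3n\log n)^{1/3}$ and $c\sqrt n<d=O(\sqrt{n\log n})$. In the latter the answer may depend on the constant $d/\sqrt n$.

Third, our proof gives no efficient way to find the set $S$.

# Appendix

In Appendices A–C, $x\le1/3$ is fixed, $d=\Theta(n^x)$, and $n$ is large. The letters $c,C$ denote positive constants that may change from line to line. The notation $\tilde O$ hides a fixed power of $\log n$. For real $z$, let $\|z\|$ be the distance to the nearest integer, and let $\mathbf e(z)=\exp(2\pi\sqrt{-1}\,z)$.

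## A Proof for the Properties of Breadth-First Layers

We quote the following expansion estimates from [5, Corollary 2.2], which builds on [6, 7].

**Lemma A.1.** *W.h.p., for all nodes $u\ne v$ and all $0\le i\le K-1$:*

*(a) $b_i(v)=(1+o(1))d^i$, $\ b_K(v)=O(d^K)$ and $n-b_K(v)=\Omega(n)$;*

*(b) $(1+o(1))d^i$ nodes are at distance exactly $i$ from $v$ and lie outside $N_i(u)$.*

**Lemma A.2.** *W.h.p.:*

*(a) any two nodes are joined by $\tilde O(1)$ paths of length at most $K$;*

*(b) for all $v$ and $1\le\ell\le K-1$, only $O(d^{\ell-1})$ nodes at distance $\ell$ from $v$ are joined to $v$ by more than one shortest path.*

*Proof.* (a) The expected number of such paths between two given nodes is $O(1)$. So $k$ internally disjoint ones exist with probability at most $C^k/k!$, and w.h.p. no pair has $\log n$ of them. Let $m_\ell$ be the largest number of paths of length at most $\ell$ between two nodes. Every such path of length at least two meets an interior node of a maximal internally disjoint family. Therefore $m_\ell\le1+(K\log n)m_{\ell-1}^2$, with $m_1=1$.

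(b) There are no such nodes for $\ell=1$. For $\ell\ge2$, such a node either is adjacent to one counted for $\ell-1$, or has two neighbors at distance $\ell-1$ from $v$. The first kind numbers $O(d^{\ell-1})$ by induction. Given the search to depth $\ell-1$, with $b_{\ell-1}(v)\le2d^{\ell-1}$, the number of the second kind is binomial with mean $O(d^{2\ell}/n)=O(d^{\ell-1})$. Chernoff's bound and a union bound finish the proof. ∎

We call $G$ *typical* if it satisfies Lemmas A.1 and A.2. The next lemma supplies the second term of (1).

**Lemma A.3.** *Fix $\gamma>0$. W.h.p., for every integer $z$, at most $n^{1+\gamma}d^{1/2-K}$ nodes satisfy $b_K(v)=z$.*

*Proof.* We show that few profiles $(b_1,\dots,b_K)$ end in $z$, and that each profile is unlikely.

Let $F(z)=n-(n-1)(1-p)^z$ and $b_{-1}=0$. Given the search from $v$ to depth $i<K$, the variable $n-b_{i+1}$ is binomial with mean $(n-b_i)(1-p)^{b_i-b_{i-1}}$ and variance at most $npb_i$. Hence w.h.p., for all $v$ and $i<K$,
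$$|b_{i+1}-F(b_i)|\le|b_i-F(b_{i-1})|+O\big(\sqrt{d^{i+1}\log n}\big).$$
Since $b_0=F(b_{-1})$, w.h.p. every profile satisfies
$$b_i\le2d^i,\qquad|b_{i+1}-F(b_i)|\le d^{(i+1)/2}\log n\qquad(1\le i<K). \tag{2}$$
On $[0,2d^{K-1}]$ we have $F'=\Omega(d)$. So, given $b_{i+1}$, condition (2) leaves $\tilde O(d^{(i-1)/2})$ choices for $b_i$. Thus $\tilde O\big(\prod_{i=1}^{K-1}d^{(i-1)/2}\big)$ profiles satisfy (2) and end in $z$.

Fix a constant $m$, distinct nodes $v_1,\dots,v_m$, and a profile for each. We claim that
$$\mathbb P(G\text{ is typical and these nodes have these profiles})=O\Big(\prod_{i=1}^Kd^{-im/2}\Big). \tag{3}$$
Search from all $m$ nodes at once. In round $i$, let $W=\bigcup_aN_{i-1}(v_a)$, and first reveal all pairs inside $W$. On a typical graph, $|W|=O(d^{i-1})$, and each $v_a$ has at least $d^{i-1}/2$ nodes at distance exactly $i-1$ that lie in no other $N_{i-1}(v_{a'})$. Stop if this fails.

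Otherwise, each $u\notin W$ independently receives the type $\{a:u\in N_i(v_a)\}$. The type $\emptyset$ has probability $\Omega(1)$, and each type $\{a\}$ has probability $\Omega(d^i/n)$. Split $V\setminus W$ into $m$ nearly equal groups. Reveal all types, except that in group $a$ we do not distinguish $\emptyset$ from $\{a\}$. Outside an event of probability $e^{-\Omega(n)}$, the numbers $b_i(v_a)$ are now independent shifted binomials with variance $\Omega(d^i)$. They take their prescribed values with probability $O(d^{-im/2})$. Multiplying over the rounds proves (3).

Summing (3) over profiles, the expected number of $m$-tuples of distinct nodes with $b_K=z$, on the event that $G$ is typical and (2) holds, is $\tilde O\big((nd^{1/2-K})^m\big)$. Note that $nd^{1/2-K}\to\infty$. Take $m>2/\gamma$, and apply Markov's inequality and a union bound over $z$. ∎

## B Proof for the Power of DE — Theorem 3.1

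We restate Theorem 3.1 in an equivalent form: for fixed $y\in(y^*(x),1)$, w.h.p. $G$ has a multiset resolving set of size at most $2n^y$.

**Outline.** The proof has four steps.

- We reduce each count $X_i(v)$ modulo an integer slightly below its standard deviation, and bound the Fourier coefficients of the residues.
- We join two nodes in a conflict graph if their values of $b_K$ are close.
- We show that the residues properly color the conflict graph with positive probability.
- We show that, conditioned on this event, $X_K$ separates all remaining pairs.

**Step 1: Residues and frequencies.** Put
$$\rho=n^{y-1},\qquad\gamma=\frac{h_x(y)+y-2}{K+5},\qquad w=\frac{n^\gamma}{\rho},\qquad q_i=\max\Big(1,\Big\lfloor\sqrt{d^i/w}\Big\rfloor\Big).$$
Since $h_x(y)\le(K+1)y/2$, we have $0<\gamma<y/2$, and so $n^\gamma\le w\le n$. Also $h_x(y)>1$ forces $(K-1)x+y-1>0$.

Let $\Gamma=\prod_{i=1}^K\mathbb Z/q_i\mathbb Z$ and $q=|\Gamma|$. A set $S$ defines a coloring $Y^S\in\Gamma^V$ by $Y^S_i(v)=X_i(v)\bmod q_i$.

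A *frequency* is an array $\xi=(\xi_i(v))_{v\in V,\,i\in[K]}$ with $\xi_i(v)\in q_i^{-1}\mathbb Z/\mathbb Z$. Its *support* is the set of nodes with a nonzero entry, and $|\xi|$ is the size of the support. For frequencies, and also for real arrays, define
$$\theta_\xi(s)=\sum_{v,i}\xi_i(v)\,\mathbf 1[\operatorname{dist}(v,s)\le i],\qquad Q(\xi)=\sum_{s\in V}\|\theta_\xi(s)\|^2 .$$
With $\langle\xi,Y\rangle=\sum_{v,i}\xi_i(v)Y_i(v)$, we have $\langle\xi,Y^S\rangle=\sum_{s\in S}\theta_\xi(s)$ modulo $1$.

**Lemma B.1.** *Let $\varepsilon=\min(\gamma,x)/(100K^2)$. W.h.p., for every integer $1\le j\le n/w$, at most $\exp(\lfloor jn^{-\varepsilon}\rfloor\log^3n)$ frequencies, zero included, satisfy*
$$|\xi|\le j\qquad\text{and}\qquad Q(\xi)\le jwn^{-\gamma/2}. \tag{4}$$

We prove this in Appendix C. From now on, fix a graph satisfying Lemmas A.1, A.3 and B.1.

Call a law of $S$ *admissible* if nodes join $S$ independently, each with a probability in $[\rho/3,3\rho]$. Under such a law, independence gives $|\mathbb E\,\mathbf e(\langle\xi,Y^S\rangle)|\le\exp(-c\rho Q(\xi))$. Split the frequencies with $|\xi|=j$ according to whether (4) holds. For $j<n^\varepsilon$ none satisfies it, since zero already does. Hence, uniformly over admissible laws,
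$$\sum_{0<|\xi|\le n/w}0.9^{|\xi|}\,\big|\mathbb E\,\mathbf e(\langle\xi,Y^S\rangle)\big|\le\sum_{j\ge n^\varepsilon}0.9^je^{jn^{-\varepsilon}\log^3n}+\sum_{j\ge1}(nq)^je^{-cjn^{\gamma/2}}=o(1). \tag{5}$$

**Step 2: The conflict graph.** Let $\Delta=n^\gamma\sqrt{\rho d^K}$, and put $v$ in class $\lfloor\rho b_K(v)/\Delta\rfloor$. A class covers at most $2\Delta/\rho$ values of $b_K$. By Lemma A.3, its size is at most
$$\Lambda=2n^{1+2\gamma}(\rho d^{K-1})^{-1/2}.$$
Let $H$ join two nodes whenever their classes are equal or consecutive. Order the nodes by class, breaking ties arbitrarily. The earlier $H$-neighbors of $v$ then form a clique, of size $k_v\le2\Lambda$.

Put $\lambda=2n\Lambda/q$ and $t=\lfloor n/(2w)\rfloor=\Theta(n^{y-\gamma})$. Since $q_i\ge\frac12n^{-\gamma/2}\max(1,\rho d^i)^{1/2}$,
$$\lambda=O\big(n^{2-h_x(y)+(K+2)\gamma}\big)=O(n^{y-3\gamma})=o(t).$$
In particular $\Lambda/q=o(1)$.

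Let $I:\Gamma^V\to\{0,1\}$ be the indicator of proper colorings of $H$, and let $\bar I$ be its uniform average. Coloring the nodes in order gives
$$\bar I=\prod_v(1-k_v/q)\ge e^{-2\lambda}.$$

**Step 3: Proper colorings occur.** We prove that, uniformly over admissible laws,
$$\mathbb E\,I(Y^S)=(1+o(1))\,\bar I. \tag{6}$$
We normalize Fourier coefficients so that $I(Y)=\sum_\xi\hat I(\xi)\mathbf e(\langle\xi,Y\rangle)$.

*The coefficients of $I$ decay.* The ratio $\hat I(\xi)/\bar I$ is the mean of $\mathbf e(-\langle\xi,Y\rangle)$ over uniform proper colorings. At least half of the support of $\xi$ lies in classes of one parity. Call these support nodes free, and condition on the colors of all other nodes. Independently in each class, the free nodes then receive a uniform injection into a set of at least $q-3\Lambda$ colors.

Generate this injection by drawing two colors for each free node, without replacement, and choosing between them by a fair coin. Given the earlier draws, each pair of colors is within total variation distance $o(1)$ of uniform on $\Gamma^2$. For a nontrivial character $\chi$ and independent uniform $\alpha,\alpha'\in\Gamma$, we have $\mathbb E|\chi(\alpha)+\chi(\alpha')|/2\le2^{-1/2}$. So each free node contributes a factor of at most $0.8$, and
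$$|\hat I(\xi)|\le0.8^{|\xi|/2}\,\bar I\le0.9^{|\xi|}\,\bar I. \tag{7}$$

*Truncation.* Let $n_v(Y)$ count the earlier $H$-neighbors of $v$ that share its color. Let $\sigma_k$ be the $k$-th elementary symmetric polynomial in the numbers $n_v$, and put $T=\sum_{k<t}(-1)^k\sigma_k$. We claim that
$$|I-T|\le\sigma_t. \tag{8}$$
If $Y$ is proper, then $I=T=1$. Otherwise, take the first $v$ with $n_v>0$. Its earlier neighbors form a properly colored clique, so $n_v=1$. Then $\sigma_k=\sigma'_k+\sigma'_{k-1}$, where $\sigma'$ omits $v$. The sum $T$ telescopes to $\pm\sigma'_{t-1}$, and $\sigma'_{t-1}\le\sigma_t$. This proves (8).

Under the uniform law, $n_v$ has mean $k_v/q$ given all earlier colors. So the uniform average of $\sigma_t$ satisfies
$$\bar\sigma_t\le\lambda^t/t!\le e^{-2t}\le0.9^{2t}\,\bar I .$$
Both $T$ and $\sigma_t$ are sums of functions of at most $2t$ nodes. Their Fourier coefficients therefore vanish for $|\xi|>2t$. For $|\xi|\le2t$, (7) and (8) give
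$$|\hat T(\xi)|\le|\hat I(\xi)|+\bar\sigma_t\le2\cdot0.9^{|\xi|}\,\bar I,\qquad|\hat\sigma_t(\xi)|\le\bar\sigma_t\le0.9^{|\xi|}\,\bar I .$$
By (5), $\mathbb E\,T(Y^S)=(1+o(1))\bar I$ and $\mathbb E\,\sigma_t(Y^S)=o(\bar I)$. Now (8) gives (6).

**Step 4: Separating the remaining pairs.** Let each node join $S$ with probability $\rho$. Let $\mathbb P^*$ be this law conditioned on $I(Y^S)=1$, an event of positive probability by (6).

For $A\subseteq V$ and $|u|\le1$, reweighting the unconditioned law by $e^{u|S\cap A|}$ gives an admissible law. Applying (6) to both laws yields
$$\mathbb E^*e^{u(|S\cap A|-\rho|A|)}=(1+o(1))\,\mathbb E\,e^{u(|S\cap A|-\rho|A|)}\le2e^{u^2\rho|A|}.$$
With $A=N_K(v)$ and $u=\pm(\rho d^K)^{-1/2}$, we get
$$\mathbb P^*\big(|X_K(v)-\rho b_K(v)|\ge\Delta/2\big)=O(e^{-n^\gamma/2}).$$
With $A=V$ and $u=1/2$, we get $\mathbb P^*(|S|>2n^y)=o(1)$.

Hence some $S$ of size at most $2n^y$ has $I(Y^S)=1$ and $|X_K(v)-\rho b_K(v)|<\Delta/2$ for all $v$. Nodes adjacent in $H$ have different residues. For nonadjacent nodes the values of $\rho b_K$ differ by more than $\Delta$, so their values of $X_K$ differ. Thus $S$ is multiset resolving. ∎

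## C Proof for the Frequency Count — Lemma B.1

We must show that few frequencies satisfy (4). We do not try to exclude them all, because the counts obey approximate linear relations such as $X_2(v)\approx\sum_{u\sim v}X_1(u)$.

**Outline.**

- We mark a sparse random set of edges and split the part of $\theta$ that involves all kinds of marks into a main term and an error.
- We show that differences of the main term are far from integers with very high probability.
- By decoupling, we exclude arrays that have many large entries, a small error and a small value of $Q$.
- We show that any large family of frequencies satisfying (4) contains two whose difference is such an array.

Put $L=n^\varepsilon$, $R=L^4$ and $\nu=R^{-K}$. A *scale* is a number $\tau=2^{-k}(dR)^{K/2}\ge1$ with $k$ a nonnegative integer. A *level* is a pair $(r,a)$ with $r\in[K]$ such that
$$a=\tfrac14\tau(dR)^{-r/2}\ \text{ for some scale }\tau,\qquad a\le\tfrac12,\qquad d^ra^2\ge w/16 .$$
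There are $O(\log n)$ levels. For a level, define $g$ and $\kappa$ by
$$g^r=wn^{-\gamma/4},\qquad g=\nu\kappa d\,a^{2/r}. \tag{9}$$
The choice of $\varepsilon$ gives
$$g\ge n^{3\gamma/(4K)},\qquad\kappa^r\le16n^{-\gamma/5},\qquad 1/d\le\nu,\qquad d=o(\nu n).$$

**Step 1: The main term and the error.** Fix a level. Give each node independently one of the labels $0,\dots,r$, each with probability $\nu$, and otherwise no label. Let $V_i$ be the set of nodes with label $i$. A pair of nodes has *type* $i\in[r]$ if it joins $V_{i-1}$ to $V_i$. Mark each typed edge of $G$ independently with probability $\kappa$.

Let $G^\circ$ be $G$ without its typed edges, and let $G^-$ be $G$ without its marked edges. Let $Z_i$ be the $V_{i-1}\times V_i$ indicator matrix of the marked edges of type $i$. For a typed pair $e$, put
$$x_e=\mathbf 1[e\in G],\qquad\tilde x_e=\frac{\mathbf 1[e\in G^-]}{1-\kappa},\qquad\chi_e=x_e-\tilde x_e=\mathbf 1[e\text{ marked}]-\kappa\tilde x_e .$$
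Given $G$ and the labels, $\chi_e=0$ on non-edges. On edges, the $\chi_e$ are independent with mean $0$ and variance at most $2\kappa$. Write $\chi_F=\prod_{e\in F}\chi_e$.

Given the labels and $G^\circ$, any real function $\psi$ of the graph is a multilinear polynomial in the $x_e$. For $U\subseteq[r]$, let $\psi_U$ be its value when $x_e$ is replaced by $\tilde x_e$ for all pairs with type in $U$. Define
$$\mathcal T\psi=\sum_{U\subseteq[r]}(-1)^{|U|}\psi_U .$$
Note that $\psi_\emptyset=\psi$. Given the labels and $G^-$, the term $\psi_U$ does not depend on $Z_i$ for $i\in U$. Expanding each $\psi_U$ around $(x_e)$ gives
$$\mathcal T\psi=\sum_F(-1)^{r+|F|}\,\partial_F\psi\;\chi_F,\qquad\partial_F\psi=\sum_{F'\subseteq F}(-1)^{|F'|}\psi(G-F'), \tag{10}$$
where $F$ ranges over sets of typed edges of $G$ that contain every type.

Let $\omega(v,s)=\mathbf 1[\operatorname{dist}_{G^\circ}(v,s)>r]$. For a real array $\eta$ and $s\in V_r$, define
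$$\mathrm{Main}_\eta(s)=\sum_{v\in V_0}\eta_r(v)\,\omega(v,s)\sum_P\chi_P,\qquad\mathrm{Err}_\eta(s)=\mathcal T\theta_\eta(s)-\mathrm{Main}_\eta(s).$$
Here $P$ ranges over the paths $v=u_0,u_1,\dots,u_r=s$ of the complete graph with $u_i\in V_i$. Finally, average over labels and marks:
$$\mathcal E(\eta)=\mathbb E\Big[\sum_{s\in V_r}\mathrm{Err}_\eta(s)^2\,\Big|\,G\Big].$$
This is a positive semidefinite quadratic form in $\eta$, determined by $G$ and the level. We will need to estimate only its diagonal.

**Lemma C.1.** *Let $G$ be typical, and let $\delta_{v,i}$ be the array with a single entry $1$ in position $(v,i)$. Then $\mathcal E(\delta_{v,i})=\tilde O(d^i\kappa^r\nu^{r+1})$. If $i\le r$, then $\mathcal E(\delta_{v,i})=\tilde O(d^i\kappa^r\nu^{r+2})$.*

*Proof.* Here $\psi=\mathbf 1[\operatorname{dist}(v,s)\le i]$. Only the $O(d^i)$ nodes $s\in N_i(v)\setminus\{v\}$ contribute. Let $G_s$ be the union of the paths of length at most $i$ from $v$ to $s$. It has $\tilde O(1)$ edges by Lemma A.2(a).

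By (10), $\mathrm{Err}(s)=\sum_Fc_F\chi_F$, where $F\subseteq E(G_s)$ contains every type and $|c_F|\le2^{|F|+1}$. By orthogonality, its second moment given the labels is at most
$$\sum_{\ell\ge r}4\big(8\kappa|E(G_s)|\big)^\ell=\tilde O(\kappa^r).$$
It vanishes unless $G_s$ contains all $r+1$ labels, which has probability $\tilde O(\nu^{r+1})$. This proves the first bound.

Now let $i\le r$. Call $s$ *exceptional* in any of these cases:

- $\operatorname{dist}(v,s)<i$;
- $\operatorname{dist}(v,s)=i<K$ and there are two shortest paths from $v$ to $s$;
- $\operatorname{dist}(v,s)=i$ and two shortest paths share an interior node $z$.

In the last case one of the pairs $(v,z)$ and $(z,s)$ has two shortest paths, of length less than $K$. So Lemmas A.1(a) and A.2(b) show that there are $O(d^{i-1})=O(\nu d^i)$ exceptional nodes. Their contribution is within the second bound. So is the contribution of labelings in which $G_s$ has at least $r+2$ labeled nodes.

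It remains to treat a non-exceptional $s\in V_r$ for which $G_s$ has exactly one node of each label. Then $G_s$ is a union of internally disjoint paths of length $i$ from $v$ to $s$. The only possible $F$ is a path of length $r$ from $V_0$ to $s$.

If $i<r$, then $G_s$ is a single path, which is too short to contain $F$. If $i=r$, then $F$ is one of the paths from $v$ to $s$, and any others lie in $G^\circ$. Both $\partial_F\psi$ and $\omega(v,s)$ equal $1$ if there is no other path, and $0$ otherwise. So $c_F=0$. In both cases $\mathrm{Err}(s)=0$. ∎

**Step 2: Differences of the main term are large.** We use a small-ball estimate on the circle, proved by the classical characteristic-function method. For $M\ge1$, let $\phi_M(z)=\min(1,M^2\|z\|^2)$.

**Lemma C.2.** *Let $\epsilon_u$ be independent, equal to $1$ and to $-1$ with probability $\alpha/2$ each and to $0$ otherwise, where $\alpha\le1/2$. For real $z_u$,*
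$$\mathbb E\,\phi_M\Big(\sum_u\epsilon_uz_u\Big)\ge c\min\Big(1,\ \alpha\sum_u\phi_M(z_u)\Big).$$

*Proof.* Let $k$ be uniform in $\{1,\dots,\lceil M\rceil\}$. For every $k$ we have $1-\cos2\pi kz\le C\phi_M(z)$. Also $\mathbb E_k(1-\cos2\pi kz)\ge c\phi_M(z)$. Indeed, for $\|z\|\le1/(2\lceil M\rceil)$ each term is at least $8k^2\|z\|^2$, and otherwise $\sum_k\cos2\pi kz\le1/(4\|z\|)\le\lceil M\rceil/2$.

Put $A=\alpha\sum_u\phi_M(z_u)$ and $A_k=\alpha\sum_u(1-\cos2\pi kz_u)$. Then $A_k\le CA$ and $\mathbb E_kA_k\ge cA$. By independence,
$$\mathbb E_\epsilon\Big(1-\cos2\pi k\sum_u\epsilon_uz_u\Big)\ge1-e^{-A_k}\ge\frac{A_k}{2\max(1,CA)} .$$
Average over $k$. ∎

Fix $1\le j\le n/w$. Call a real array $\eta$ *spread* if:

- $\eta_i(v)\in q_i^{-1}\mathbb Z\cap[-1,1]$ for all $v,i$, and its support has at most $2j$ nodes;
- the set $J=\{v:\|\eta_r(v)\|\ge a\}$ has more than $j/(KL)$ nodes.

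Fix a spread $\eta$, and put $J_0=J\cap V_0$. Call the labels together with $G^-$ *good* if:

1. $|J_0|>\nu|J|/2$;
2. $|V_i|\ge\nu n/2$ for all $i$, and $G^-$ has maximum degree at most $2d$;
3. every node has at least $c_0|V_r|$ nodes of $V_r$ at distance more than $K$ from it in $G^-$.

Here $c_0>0$ is a constant such that $n-b_K(v)\ge2c_0n$ in typical graphs. Condition 1 and the choice of $\varepsilon$ give
$$g|J_0|\ge jL^2,\qquad4jwn^{-\gamma/2}\le g^r|J_0|/L,\qquad g^r|J_0|\le\nu n . \tag{11}$$

We now use the randomness of $G$. Condition on good labels and $G^-$. The entries of the $Z_i$ are then independent. They vanish on the edges of $G^-$, and elsewhere are Bernoulli with parameter $\kappa p/(1-p+\kappa p)$.

Let $Z_i'$ be independent copies, and put $B_i=Z_i-Z_i'$. Off the edges of $G^-$, the entries of $B_i$ are as in Lemma C.2, with $\alpha\ge\kappa p$. By (9),
$$\alpha a^{2/r}\nu n\ge g. \tag{12}$$
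For $s\in V_r$, define
$$D(s)=\sum_{v\in V_0}\eta_r(v)\,\omega(v,s)\,(B_1\cdots B_r)(v,s).$$

**Lemma C.3.** *With conditional probability at least $1-e^{-jL}$, we have $\sum_{s\in V_r}\|D(s)\|^2\ge cg^r|J_0|$.*

*Proof.* In this proof, distance and adjacency refer to $G^-$. Call $s\in V_r$ *useful* if at least $c_0|J_0|/2$ nodes of $J_0$ are at distance more than $K$ from $s$. By conditions 2 and 3 and averaging, there are $\Omega(\nu n)$ useful nodes.

Fix a useful $s$. Define row vectors $z_0=(\eta_r(v)\omega(v,s))_{v\in V_0}$ and $z_i=z_{i-1}B_i$. Put $M_i=a^{-(r-i)/r}$, and for $i<r$ put
$$\Phi_i=\sum_{u\in V_i,\ u\not\sim s}\phi_{M_i}(z_i(u)).$$
Usefulness gives $\Phi_0\ge c|J_0|$. We show by induction that $\Phi_i\ge cg^i|J_0|$, with failure probability $e^{-cg|J_0|}$ at each step.

Condition on $B_1,\dots,B_{i-1}$. For $u\in V_i$, let $\Phi_{i-1}^u$ be the part of the sum $\Phi_{i-1}$ that comes from nodes not adjacent to $u$. Since $\phi_{M_i}\ge a^{2/r}\phi_{M_{i-1}}$, Lemma C.2 gives
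$$\mathbb E\,\phi_{M_i}(z_i(u))\ge c\min\big(1,\alpha a^{2/r}\Phi_{i-1}\big)\,\frac{\Phi^u_{i-1}}{\Phi_{i-1}} .$$
The degree bound gives $\sum_{u\not\sim s}\Phi^u_{i-1}\ge(|V_i|-4d)\Phi_{i-1}$. Hence, by (11) and (12),
$$\mathbb E\,\Phi_i\ge c\min(\nu n,\ g\Phi_{i-1})\ge cg^i|J_0| .$$
The terms of $\Phi_i$ are independent and lie in $[0,1]$, so Chernoff's bound completes the induction step.

By a union bound, we may assume $\Phi_{r-1}\ge cg^{r-1}|J_0|$ for all useful $s$ at once. Given $B_1,\dots,B_{r-1}$, the values $D(s)$ use different columns of $B_r$ and are independent. As $M_r=1$, Lemma C.2, (11) and (12) give $\mathbb E\|D(s)\|^2\ge cg^r|J_0|/(\nu n)$ for each useful $s$. Apply Chernoff's bound once more. By (11), the total failure probability is at most $Kn\,e^{-cg|J_0|}\le e^{-jL}$. ∎

**Step 3: Excluding spread arrays.**

**Lemma C.4.** *W.h.p., for every level and every $1\le j\le n/w$, no spread array $\eta$ satisfies*
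$$Q(\eta)\le4jwn^{-\gamma/2}\qquad\text{and}\qquad\mathcal E(\eta)\le j\nu g^rL^{-5/2}. \tag{13}$$

*Proof.* Fix the level, $j$ and $\eta$. Let $\mathcal B$ be the event that $G$ is typical and (13) holds. Let $\mathcal A$ be the event that the labels and $G^-$ are good and
$$\sum_{s\in V_r}\|\theta_\eta(s)\|^2\le g^r|J_0|/L,\qquad\sum_{s\in V_r}\mathrm{Err}_\eta(s)^2\le g^r|J_0|/L . \tag{14}$$

First we show that $\mathbb P(\mathcal A\mid G)\ge\nu/4$ for $G\in\mathcal B$. Consider
$$W=|J_0|-\nu|J|/2-Lg^{-r}\sum_{s\in V_r}\mathrm{Err}_\eta(s)^2 .$$
We have $W\le|J|$ and $\mathbb E[W\mid G]\ge\nu|J|/2-j\nu L^{-3/2}\ge\nu|J|/3$. So $W>0$ with probability at least $\nu/3$. In that case condition 1 and the second bound in (14) hold, and the first bound follows from (11) and (13). By Chernoff's bound, conditions 2 and 3 fail with probability $e^{-n^{\Omega(1)}}$. This proves the claim.

Next we bound $\mathbb P(\mathcal A)$. Condition on good labels and $G^-$, and let $\beta$ be the conditional probability of (14). Choosing $Z_i$ or $Z'_i$ for each $i$ gives $2^r$ graphs. By $r$ applications of Cauchy–Schwarz, (14) holds in all of them with probability at least $\beta^{2^r}$.

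Take the alternating sum over these $2^r$ graphs. It annihilates every function that does not depend on some $Z_i$. So $\theta_\eta(s)$ and $\mathcal T\theta_\eta(s)$ have the same alternating sum. The alternating sum of $\mathrm{Main}_\eta(s)$ is $D(s)$. Therefore $D(s)$ is the alternating sum of $\theta_\eta(s)-\mathrm{Err}_\eta(s)$. If (14) holds in all $2^r$ graphs, the triangle inequality gives
$$\sum_{s\in V_r}\|D(s)\|^2\le4^{r+1}g^r|J_0|/L .$$
By Lemma C.3, $\beta^{2^r}\le e^{-jL}$.

Thus $\mathbb P(\mathcal B)\le(4/\nu)\exp(-jL/2^K)$. For each $j$ there are $n^{O(j)}$ choices of the level and $\eta$. A union bound finishes the proof. ∎

**Step 4: Counting.** Fix a typical $G$ satisfying Lemma C.4. Fix $j$, and put $m=\lfloor j/L\rfloor$. Give the frequencies the metric
$$\max_{v,i}\ (dR)^{i/2}\,\|\xi_i(v)-\xi'_i(v)\| .$$
A nonzero entry in layer $i$ has norm at least $\sqrt{w/d^i}$. So distinct frequencies are at distance at least $1$. All distances are at most the largest scale.

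*Claim.* Let $\mathcal F$ be a nonempty family of frequencies satisfying (4), with diameter at most a scale $\tau$. Then $\mathcal F$ has a subfamily of diameter at most $\tau/2$ and size at least $n^{-Cm}|\mathcal F|$.

Start with all frequencies satisfying (4). After $O(\log n)$ applications of the claim, a single frequency remains. So their number is at most $\exp(Cm\log^2n)$, which proves Lemma B.1.

*Proof of the claim.* Put $a_r=\frac14\tau(dR)^{-r/2}$ for $r\in[K]$. Fix $\xi^0\in\mathcal F$. For $\xi\in\mathcal F$, let $\tilde\xi$ be the real array with entries in $(-1/2,1/2]$ that is congruent to $\xi-\xi^0$. It is a sum of $2Kj$ arrays, each having at most one nonzero entry. An entry in layer $i$ has absolute value at most $4a_i$.

Suppose that $(r,a_r)$ is a level. We have $a_i^2=a_r^2(dR)^{r-i}$. By Lemma C.1, (9) and $\nu=R^{-K}$, each of these one-entry arrays has
$$\mathcal E=\tilde O\big(\nu g^r\max(R^{-1},\ \nu R^{K-1})\big)=\tilde O(\nu g^r/R).$$

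We now apply Maurey's argument. If $m\ge1$, sample $m$ of the $2Kj$ arrays uniformly with replacement, and multiply their sum by $2Kj/m$. The result has mean $\tilde\xi$. Since $\mathcal E$ is a positive semidefinite quadratic form, some outcome $\xi^\sharp$ satisfies
$$\mathcal E(\tilde\xi-\xi^\sharp)\le\frac{(2Kj)^2}m\,\tilde O(\nu g^r/R)=\tilde O(j\nu g^rL^{-3}).$$
If $m=0$, then $j<L$, and $\xi^\sharp=0$ satisfies the same final bound by the triangle inequality. As $\xi$ varies, there are at most $n^{Cm}$ possible arrays $\xi^\sharp$.

At the cost of a factor $n^{Cm}$, pass to a subfamily whose members have the same $\xi^\sharp$ for each such $r$. Fix a member $\xi^1$ of it. For any member $\xi$, put $\eta=\tilde\xi-\tilde\xi^1$. This array is congruent to $\xi-\xi^1$ and vanishes wherever $\xi$ and $\xi^1$ agree, so its support has at most $2j$ nodes. Also $Q(\eta)\le2Q(\xi)+2Q(\xi^1)$. Thus $\eta$ satisfies (13) at every level $(r,a_r)$.

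By Lemma C.4, $\eta$ is not spread at any of these levels. So at most $j/(KL)$ nodes have $\|\eta_r(v)\|>a_r$. If $(r,a_r)$ is not a level, then no node has this property, because either $a_r>1/2$ or $\|\eta_r(v)\|\le4a_r<\sqrt{w/d^r}$, which forces $\|\eta_r(v)\|=0$.

Hence each member $\xi$ has at most $m$ positions $(v,r)$ with $\|\xi_r(v)-\xi^1_r(v)\|>a_r$. At the cost of another factor $n^{Cm}$, pass to a subfamily in which these positions, and the entries there, are the same. Any two of its members differ by at most $2a_r$ throughout layer $r$. Its diameter is therefore at most $\tau/2$. ∎

## D Proof for the Limitation of DE — Theorem 3.2

We restate Theorem 3.2: if $(3n\log n)^{1/3}\le d\le\sqrt n$, then w.h.p. every $S$ gives $O\big(n(d^2/n)^{1/12}\big)$ different encodings. All constants in this appendix are absolute.

*Proof.* We have $d^3/n-2\log n\to\infty$ and $d^2/n-2\log n\to-\infty$. So w.h.p. the diameter is three [17, Corollary 10.12]. For a given $S$, the encoding of $v$ is then determined by $X_0(v)\in\{0,1\}$, $X_1(v)$ and $X_2(v)$.

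**Step 1: The first layer.** For $d\ge\log n$, w.h.p. the adjacency matrix differs from its expectation by $O(\sqrt d)$ in operator norm [18, Theorem 5.2]. By Cauchy–Schwarz, for every $S$,
$$\sum_v\big|X_1(v)-p|S|\big|=O(n\sqrt d). \tag{15}$$

**Step 2: The second layer.** Put $\bar p=(1-p)^d$ and $M(v,s)=\mathbf 1[\operatorname{dist}(v,s)>2]-\bar p$. Let
$$Z=\max_S\sum_v\big|X_2(v)-(1-\bar p)|S|\big|=\max_S\sum_v\big|(M\mathbf 1_S)(v)\big| .$$
By Cauchy–Schwarz, $Z^2\le n\sum_{s,s'}|(M^{\mathsf T}M)(s,s')|$. The diagonal entries of $M^{\mathsf T}M$ are at most $n$.

For $s\ne s'$, reveal their neighborhoods $A,A'$ in $V\setminus\{s,s'\}$. The products $M(v,s)M(v,s')$ for $v\notin A\cup A'\cup\{s,s'\}$ are then independent and bounded by $1$. Each has mean
$$\Big[(1-p)^{|A\cup A'|}-(1-p)^{|A|+|A'|}\Big]+\big((1-p)^{|A|}-\bar p\big)\big((1-p)^{|A'|}-\bar p\big).$$
In absolute value this is at most $p|A\cap A'|+4p^2\big||A|-d\big|\,\big||A'|-d\big|$, whose expectation is $O(d^3/n^2)$. Adding the excluded nodes, the means and the fluctuation gives
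$$\mathbb E\,|(M^{\mathsf T}M)(s,s')|=O(d+d^3/n+\sqrt n)=O(\sqrt n).$$
Hence $\mathbb EZ=O(n^{7/4})$.

Resample the pairs that join a node $u$ to the earlier nodes. This changes $M(v,s)$ only if $u\in\{v,s\}$, or if $v$ and $s$ are both old neighbors or both new neighbors of $u$. So the change in $Z$ has second moment $O(n^2+d^4)=O(n^2)$. The Efron–Stein inequality gives $\operatorname{Var}Z=O(n^3)$. By Chebyshev's inequality, w.h.p.
$$Z=O(n^{7/4}). \tag{16}$$

**Step 3: Counting encodings.** Put $t=(n/d^2)^{1/12}\ge1$, and take any $S$. By (15) and (16), all but $O(n/t)$ nodes have $X_1(v)$ within $t\sqrt d$ of $p|S|$ and $X_2(v)$ within $tn^{3/4}$ of $(1-\bar p)|S|$. These nodes have $O(t^2\sqrt d\,n^{3/4})=O(n/t)$ different encodings. So the total number of encodings is $O(n/t)$. This is less than $n$ when $d\le c\sqrt n$ and $c$ is small enough. ∎
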